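\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\DD}{\mathcal{D}}

\title{Causal and instantaneous equivalence of control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study time-invariant bijections between the sets of smooth solutions of two accessible control systems. No continuity is assumed, and no formula.

Suppose that both systems have bounded controls and at most linear growth. Suppose also that the bijection and its inverse are causal and forget the past, either in finite time or faster than the systems can contract. We prove that the bijection is induced by a homeomorphism of the state manifolds which is, for each $l$, a $C^l$ static equivalence between open dense sets. It is a smooth static equivalence everywhere if the bijection is bicontinuous, or if the systems are control-affine with controls in a polytope. Ruled systems are no exception, and the rate of forgetting is optimal.

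For analytic systems with arbitrary controls, we prove that a bijection commuting with restriction to subintervals is, near a dense set of jets, a differential operator of finite order. Its existence implies analytic dynamic equivalence on suitable open sets.
\end{abstract}

\section{Introduction}

Two control systems are \emph{static equivalent} when a diffeomorphism of the state manifolds carries the solutions of one onto those of the other. They are \emph{dynamic equivalent} when this is achieved by a smooth differential operator whose inverse is again such an operator~\cite{FLMR}. Pomet~\cite{Pomet} asked how much the classes grow from the first notion to the second. Extending the flatness criterion of Rouchon and Sluis~\cite{Rouchon,Sluis}, he proved that, locally and in equal dimensions, they grow only for ruled systems. Further restrictions on dynamic equivalences are given in \cite{Stackpole,CHS}.

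This answer has two limits. First, every control-affine system is ruled. Second, the form of the transformation is prescribed. It excludes delays, integral terms, compensators with transients, functions of infinitely many derivatives, and anything discontinuous.

Some wider classes of transformations have been considered. Pointwise homeomorphisms do little more than diffeomorphisms for linearization~\cite{BP}. Transformations that depend on the whole control signal do much more, since they yield a Grobman--Hartman theorem~\cite{BCP}. A folklore conjecture, recorded in~\cite[\S7]{Ollivier}, says that all controllable systems become flat if infinitely many derivatives are allowed.

Here we prescribe no form at all. An equivalence is a bijection between sets of smooth solutions that commutes with time translations, and the other assumptions only concern the way it treats past and future. We prove two results on accessible systems.

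The first one says that, for analytic systems, a bijection without memory exists only if the systems are dynamic equivalent on suitable open sets. The necessary conditions of \cite{Pomet,Rouchon,Sluis} therefore apply to all such bijections.

The second one says that, for systems with bounded controls and linear growth, memory is of no use. A bijection that is causal and forgets fast enough, in both directions, is a pointwise change of state. There is no ruled alternative and no genericity assumption. For control-affine systems with saturated inputs, this gives a necessary and sufficient condition for equivalence (Corollary~\ref{cor-box}).

The closest relative of the first result is Slov\'ak's nonlinear version~\cite{Slovak} of Peetre's theorem~\cite{Peetre}. It gives finiteness of the order, away from exceptional points, for local operators on sets of maps that admit Whitney extension. To get smoothness, it assumes that smooth families are sent to smooth families. Here the maps obey a differential equation, and differentiability has to be proved; in this respect we are closer to \cite{Boman,KS}. The second result is in the spirit of Zeeman's theorem on causal bijections of space-time~\cite{Zeeman} and of Williams' classification of one-sided subshifts~\cite{Williams}. We know of no earlier result of this kind for control systems.

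\paragraph{Outline.}
Section~\ref{sec-not} fixes notations. Section~\ref{sec-def} defines systems and four kinds of equivalence, and gives examples. The results are stated and discussed in Section~\ref{sec-res}; Section~\ref{sec-proofs} contains the proofs.

\section{Miscellaneous notations}\label{sec-not}

Smooth means $C^\infty$, and analytic means real analytic. The positive constants $c,C$ may change from line to line.

\subsection{Jets}
For $k\le\infty$, $j^kx(t)$ is the $k$th jet of the curve $x$ at time $t$, the value of $t$ being dropped. Spaces of infinite jets carry the projective limit topology. Thus each jet has a basis of neighborhoods defined by conditions on finitely many derivatives.

If two smooth curves have the same infinite jet at $t$, the curve that follows the first one up to $t$ and the second one afterwards is smooth. We call it their \emph{splice}.

\subsection{Borel's lemma}
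It is used in two forms.
\begin{itemize}
\item[(B1)] For any $h>0$, any two infinite jets of curves in a connected manifold are the end jets of a smooth curve on $[0,h]$. If their base points lie in a given compact set, the curve can be kept in a compact set that depends neither on $h$ nor on the jets.
\item[(B2)] Fix $k$ and an open interval $I\ni t$. Any infinite jet in $\RR^m$ is the jet at $t$ of a function with compact support in $I$. The $C^k$ norm of this function can be made as small as we wish if the components of order at most $k$ of the jet are small enough.
\end{itemize}

\section{Systems and equivalence}\label{sec-def}

\subsection{Systems}
A \emph{system} is an equation
\[
\Sigma:\qquad \dot x=f(x,u),\qquad x\in M,\quad u\in U,
\]
where $M$ and $U$ are connected manifolds of dimensions $n\ge1$ and $m$, and $f:M\times U\to TM$ is a smooth embedding with $f(x,u)\in T_xM$. The \emph{velocity set} at $x$ is $\Sigma_x=f(x,U)$. A \emph{solution} is a smooth curve whose velocity lies in these sets; it determines its control, which is smooth. The system is \emph{complete} if every smooth control on $\RR$ and every initial state give a solution on $\RR$. Primes refer to a second system $\Sigma'$, with state $z$.

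Let $\Sigma_k$ be the space of $k$th jets of solutions. Thus $\Sigma_0=M$, and $(x,u,\dots,u^{(k-1)})$ are coordinates on $\Sigma_k$. From now on, a \emph{jet} is a point of $\Sigma_\infty$. In a chart of $U$, the $k$th \emph{prolongation} of $\Sigma$ is the system with state in $\Sigma_k$ and control $u^{(k)}\in\RR^m$.

\subsection{Accessible systems}
Along a solution, and in coordinates, put $B_0=f_u$ and $B_{i+1}=\dot B_i-f_xB_i$. If $\dot R=f_xR$ and $R(0)=I$, then
\begin{equation}\label{eq-B}
\frac{d^i}{dt^i}\,(R^{-1}B_0)=R^{-1}B_i .
\end{equation}

\begin{definition}
A jet is \emph{regular of index $r$} if $(B_0,\dots,B_r)$ has rank $n$ at this jet, and \emph{regular} if this holds for some $r$. The system is \emph{accessible} if there is a regular jet over each state.
\end{definition}

Regularity is the usual controllability condition for the linearized system~\cite{SM}. It is an open condition. A regular jet of index $r$ is regular of index $r+k$ for the $k$th prolongation. For analytic systems and for control-affine ones, accessibility is the strong accessibility rank condition~\cite{Sontag,Coron}; the proofs do not use this fact. For accessible systems of these two kinds, regular jets are dense over each state, because the minors are analytic in $u,\dot u,\dots$

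\begin{proposition}\label{prop-steer}
Let $\bar x$ be a solution on $[a,b]$, with control $\bar u$, whose jet is regular at some time. There is a smooth family of controls $u_\alpha$, for small $\alpha\in\RR^n$, with $u_0=\bar u$ and $u_\alpha=\bar u$ outside a compact subset of $(a,b)$, such that the final state is a local diffeomorphism as a function of $\alpha$. Hence any state near $\bar x(a)$ is steered to any state near $\bar x(b)$ by some $u_\alpha$ with $\alpha$ small.
\end{proposition}

\begin{proof}
Work in charts on a short subinterval where the jets are regular. By (\ref{eq-B}), no nonzero covector annihilates $\int R^{-1}B_0v$ for all $v$ supported there. Take $u_\alpha=\bar u+\sum\alpha_iv_i$ with $n$ independent integrals, and apply the implicit function theorem.
\end{proof}

\subsection{Systems with bounded controls}

\begin{definition}\label{def-bdd}
We say that $\Sigma$ has \emph{bounded controls} if
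\begin{itemize}
\item $U$ is a relatively compact open subset of a manifold to which $f$ extends smoothly;
\item $M$ is given a complete Riemannian metric, with distance $d$, such that $|f(x,u)|\le C(1+d(x,x_*))$ for some point $x_*$.
\end{itemize}
A real number $L$ is then a \emph{contraction bound} if any two solutions with the same control satisfy
\[
d(x(t),y(t))\ge e^{-Lt}\,d(x(0),y(0)),\qquad t\ge0 .
\]
\end{definition}

For instance, $U$ may be a bounded domain of $\RR^m$ or a compact manifold. The growth condition, which is part of the definition, makes the system complete. It holds, and a contraction bound exists, if $M$ is compact, or if $M=\RR^n$ and $f_x$ is bounded.

Two solutions \emph{merge} if they coincide for large $t$. When the system has bounded controls and a contraction bound $L$ is given, we also say that they merge if $d(x(t),y(t))=o(e^{-Lt})$ as $t\to+\infty$.

\subsection{Static and dynamic equivalence}
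A \emph{static equivalence} of class $C^l$, $1\le l\le\infty$, between open subsets of $M$ and $M'$ is a $C^l$ diffeomorphism $\phi$ between them whose differential maps each $\Sigma_x$ onto $\Sigma'_{\phi(x)}$.

A map $\Phi$ from an open subset of $\Sigma_K$ to $M'$ defines the operator $\DD_\Phi x=\Phi\circ j^Kx$. A \emph{dynamic equivalence} is a pair of smooth maps $\Phi,\Psi$, defined on open subsets of $\Sigma_K$ and $\Sigma'_K$, such that $\DD_\Phi$ and $\DD_\Psi$ are inverse bijections between the solutions whose $K$th jets stay in these sets. This is the definition of~\cite{Pomet}, in the internal form given in Section~5.1 of that paper.

It is enough that the operators send solutions to solutions, and be inverse to each other, near a pair of corresponding jets. Suitable domains are then obtained by intersecting a small neighborhood of each jet with the preimage of the other neighborhood, and increasing $K$.

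\subsection{Instantaneous and causal equivalence}

\begin{definition}
Let $\Omega\subset\Sigma_\infty$ and $\Omega'\subset\Sigma'_\infty$ be nonempty open sets. An \emph{instantaneous equivalence} $F$ over $\Omega$ and $\Omega'$ gives, for each open interval, a bijection from the solutions of $\Sigma$ on this interval with jets in $\Omega$ to those of $\Sigma'$ with jets in $\Omega'$. These bijections must commute with restrictions and with time translations.
\end{definition}

A map between sets of solutions on $\RR$ is \emph{causal} if, for each $t$, solutions that coincide on $(-\infty,t]$ have images that coincide on $(-\infty,t]$. It \emph{forgets} if solutions that coincide for large $t$ have images that merge. No uniformity with respect to the solutions is required.

\begin{definition}
A \emph{causal equivalence} between two complete systems is a bijection $F$ from the solutions of $\Sigma$ on $\RR$ to those of $\Sigma'$, commuting with time translations, such that $F$ and $F^{-1}$ are causal and forget.
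\end{definition}

A dynamic equivalence is an instantaneous equivalence. If it is defined on all solutions of two complete systems, it is also a causal equivalence.

\subsection{Examples}\label{sec-ex}

\paragraph{1.}
On the trivial system $\dot y=u\in\RR^2$, the map $(y_1,y_2)\mapsto(y_1,\,y_2+y_1(\cdot-1))$ is a causal equivalence that is not instantaneous. The controls are not bounded.

\paragraph{2.}
The system $\dot x=(\cos u,\sin u)$, $u\in S^1$, has bounded controls. It is causally equivalent to its prolongation, which has state $(x,u)$ and the unbounded control $\dot u$.

\paragraph{3.}
On the system $\dot y=u\in(-1,1)^2$, consider the bijection $(y_1,y_2)\mapsto(y_1,\,y_2(\cdot-1))$. It has all the properties of a causal equivalence except causality of the inverse, and it is not pointwise.

\paragraph{4.}
Let $\sigma$ be a diffeomorphism from an open disc $U\subset\RR^2$ onto an open square $U'$. The systems $\dot x=-x+u$, $u\in U$, and $\dot z=-z+v$, $v\in U'$, have the contraction bound $L=1$. Put
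\[
Fx(t)=x(t)+\int_{-\infty}^te^{s-t}\bigl(\sigma(u(s))-u(s)\bigr)\,ds .
\]
This is a causal time-invariant bijection, whose inverse is given by the same formula with $\sigma^{-1}$. In both directions, solutions that coincide for large $t$ have images at distance $O(e^{-t})$. Yet there is no $C^1$ static equivalence between any open sets, because a square is not an affine image of a disc.

\paragraph{5.}
Let $\chi\ne0$ be smooth with support in $[1,2]$, and put $h_k(a,b)=|b|^{2k+1}\chi(a/b^2)$, $h_k(a,0)=0$. This function is $C^k$, smooth away from the origin, and not $C^{k+1}$. Along a smooth curve through the origin with $\dot a>0$, it vanishes near the origin, because $b^2=O(a^2)$.

Let $(p_k)$ be a dense sequence of distinct points of $\RR^2$, and $h=\sum c_kh_k(\cdot-p_k)$. Choose $c_k>0$ so that the $k$th term has $C^k$ norm at most $2^{-k}$ on the ball of radius $k$. Then $h$ is smooth along every smooth curve with $\dot a>0$, but it is smooth on no open set. Thus
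\[
(y_1,y_2,y_3)\mapsto(y_1,\,y_2,\,y_3+h(y_1,y_2))
\]
is a nowhere smooth instantaneous equivalence of the trivial system with itself, over $\{\dot y_1>0\}$.

\section{Conditions that force dynamic or static equivalence}\label{sec-res}

\subsection{The case without memory}

\begin{theorem}\label{th-inst}
Let $F$ be an instantaneous equivalence over $\Omega$ and $\Omega'$. Assume either that all jets in $\Omega$ and $\Omega'$ are regular, or that both systems are analytic and accessible.
\begin{itemize}
\item[\rm(a)] For each $J$ in a dense subset of $\Omega$, there is a corresponding jet $J'\in\Omega'$ such that $F=\DD_\Phi$ near $J$ and $F^{-1}=\DD_\Psi$ near $J'$, where $\Phi$ and $\Psi$ depend on finitely many derivatives. For each $l$, these maps are $C^l$ in neighborhoods of $J$ and $J'$, which may depend on $l$.
\item[\rm(b)] If both systems are analytic, each jet in an open dense subset of $\Omega$ lies in the domain of an analytic dynamic equivalence between $\Sigma$ and $\Sigma'$.
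\end{itemize}
\end{theorem}

By Example~5, $F$ itself need not be smooth on any open set. The equivalence in (b) is therefore different from $F$ in general.

\paragraph{Application.}
By (b), every local obstruction to dynamic equivalence of analytic accessible systems is an obstruction to instantaneous equivalence. This applies to the theorem of~\cite{Pomet}. In particular, such a system can be instantaneously equivalent to a trivial one only if it is flat on an open set.

The system $\dot x_1=x_2+\dot x_2^2+\dot x_3^2$ has a controllable linearization at the origin. Its velocity sets contain no segment, so it is nowhere flat~\cite{Rouchon,Sluis}. Hence arbitrary functions of infinitely many derivatives do not make it flat. The conjecture quoted in the introduction is thus false if the flat output ranges over all smooth signals with jets in an open set. We make no claim about analytic or Gevrey signals.

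\subsection{Main idea of the proofs}
Memory is handled by a pursuit game. Let $F$ be a causal equivalence. Take two solutions of $\Sigma'$ with the same jet at time $0$, and suppose that their preimages are at different states. The two pasts can be given the same future. Read in $\Sigma$, this is a non-anticipating strategy by which a pursuer, starting from one state, catches every evader starting from the other.

With bounded controls, no such strategy exists. The evader repeats the pursuer's control with a short delay, and two solutions with the same control cannot meet. The delay makes this reply well defined without any continuity of $F$. Using shorter and shorter steps to escape forever recalls Besicovitch's solution of the lion and man problem~\cite{Littlewood}.

We are then left with a function of infinite jets that is smooth along solutions. Its time derivatives must be locally bounded at most jets, since otherwise a single solution could pass through jets where they blow up. A bound on the first derivative gives finite order. Bounds on higher derivatives give differentiability, by averaging over a family of solutions.

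\subsection{The result for bounded controls}

\begin{theorem}\label{th-causal}
Let $\Sigma$ have bounded controls (Definition~\ref{def-bdd}), let $\Sigma'$ be complete and accessible, and let $F$ be a causal equivalence from $\Sigma$ to $\Sigma'$.
\begin{itemize}
\item[\rm(a)] There is a continuous map $\psi$ from $M'$ onto $M$ such that $F^{-1}z=\psi\circ z$ for all solutions $z$. For each $l$, it is $C^l$ on an open dense set.
\item[\rm(b)] Assume moreover that $\Sigma$ is accessible and that $\Sigma'$ has bounded controls. Then $n=n'$, $m=m'$, and $Fx=\phi\circ x$ for a homeomorphism $\phi:M\to M'$. For each finite $l$, $\phi$ is a $C^l$ static equivalence between open dense sets.
\item[\rm(c)] Under the assumptions of {\rm(b)}, $\phi$ is a smooth static equivalence from $M$ to $M'$ in each of the following cases:
\begin{enumerate}
\item $F$ and $F^{-1}$ are continuous for $C^\infty$ convergence on compact intervals;
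\item both systems are control-affine, and $U\subset\RR^m$ is preserved by only finitely many affine bijections, as is the case for a polytope.
\end{enumerate}
\end{itemize}
\end{theorem}

We add four comments.

\paragraph{1.}
Examples~1 and~2 show the role of the bounds on the controls, and Example~3 that of causality of the inverse. By Example~4, $o(e^{-Lt})$ cannot be replaced with $O(e^{-Lt})$ in the definition of merging.

\paragraph{2.}
The affine symmetries of a cube are the signed permutations. Since $M$ is connected, (c) gives the following classification, which requires no regularity of $F$.

\begin{corollary}\label{cor-box}
Consider accessible systems $\dot x=X_0+\sum_1^mu_iX_i$ and $\dot z=X'_0+\sum_1^{m'}v_iX'_i$, with $|u_i|<1$ and $|v_i|<1$. Assume that the control vector fields of each system are pointwise independent, and that the growth condition of Definition~\ref{def-bdd} holds. The systems are causally equivalent if and only if $m=m'$ and a smooth diffeomorphism carries $X_0$ to $X'_0$ and, up to order and signs, $X_1,\dots,X_m$ to $X'_1,\dots,X'_m$.
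\end{corollary}

\paragraph{3.}
Part (a) says that a system with bounded controls is a pointwise image of every complete accessible system in its class. In particular, it is never causally equivalent to a controllable linear system with free controls. Indeed, any two states of the latter are joined in arbitrarily short time, so that $\psi$ would be constant.

\paragraph{4.}
When $F$ is a dynamic equivalence defined on all solutions, (b) can be read from the argument of~\cite{Pomet}, which would otherwise produce an entire line in a bounded velocity set. That argument needs a highest derivative, and a causal equivalence does not come with one. Note also that Theorem~\ref{th-causal} is global: $F$ must match all solutions of the two systems. It does not decide local dynamic equivalence of ruled systems.

\section{Proofs}\label{sec-proofs}

\subsection{Preliminaries: functions that are smooth along solutions}
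A function $g:\Omega\to\RR^N$ is \emph{smooth along solutions} if $t\mapsto g(j^\infty x(t))$ is smooth for each solution $x$ with jets in $\Omega$. By splicing, the $l$th derivative of this function at $t$ depends only on $j^\infty x(t)$. We denote it by $g_l(j^\infty x(t))$. Maps into a manifold are treated by embedding it in some $\RR^N$.

An instantaneous equivalence $F$ is given by such a function. Indeed, let $x$ and $y$ have the same jet at $0$. The image of their splice is smooth, equals $Fx$ for $t<0$ and equals $Fy$ for $t>0$. So $Fx$ and $Fy$ have the same jet at $0$. By time invariance, $Fx(t)=g(j^\infty x(t))$, and $F$ induces a bijection $\Omega\to\Omega'$.

We shall use six lemmas, whose proofs are postponed to Section~\ref{sec-lem}. For a solution $x_0$ on $\RR$, let $\mathcal C(x_0)$ be the set of solutions on $\RR$ that equal $x_0$ on $(-\infty,0]$.

\begin{lemma}\label{lem-evade}
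Let $\Sigma$ have bounded controls, and let $x_0,y_0$ be solutions with $x_0(0)\ne y_0(0)$. For every causal map $P:\mathcal C(x_0)\to\mathcal C(y_0)$, there is an $x$ such that $x$ and $Px$ do not merge.
\end{lemma}

\begin{lemma}\label{lem-join}
Let $\bar x$ be a solution on $[0,\tau]$ whose jet at $0$ is regular, and let $V\subset M$ be an open set containing its image. Every jet over a state close enough to $\bar x(0)$ is the initial jet of a solution $[0,\tau]\to V$ that coincides with $\bar x$ near $\tau$.
\end{lemma}

\begin{lemma}\label{lem-bound}
Let $g$ be smooth along solutions in $\Omega$, and let $\bar x$ be a solution with regular jets in $\Omega$. For each $l$, a compact interval contains only finitely many $t$ such that $g_l$ is unbounded in every neighborhood of $j^\infty\bar x(t)$.
\end{lemma}

\begin{lemma}\label{lem-reg}
Let $J$ be a regular jet of index $r$ over a state $x_*$. Let $g$ be a continuous function of the state near $x_*$ that is smooth along solutions with jets near $J$. If $g_l$ is bounded near $J$ and $l>(16r+8)s$, then $g$ is $C^s$ near $x_*$.
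\end{lemma}

\begin{lemma}\label{lem-times}
For an analytic accessible system, every jet is the jet at $0$ of a solution whose jets are regular at times accumulating at $0$.
\end{lemma}

\begin{lemma}\label{lem-ana}
Let $h$ be a $C^r$ solution, on an open set $V\subset\RR^p$, of a finite system of analytic partial differential equations of order at most $r$. Assume that, for each $l$, $h$ is $C^l$ on an open dense subset of $V$. Then, at each point of a dense subset of $V$, some analytic germ of solution has the same $r$th jet as $h$.
\end{lemma}

Call a regular jet \emph{good} for $g$ if each $g_l$, $l\ge1$, is bounded in some neighborhood of it.

\begin{proposition}\label{prop-good}
Let $\Omega$ consist of regular jets, and let $g$ be smooth along solutions in $\Omega$.
\begin{itemize}
\item[\rm(i)] Along each solution, the jet is good at all but countably many times. In particular, good jets are dense.
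\item[\rm(ii)] Near a good jet $J$, $g$ is a continuous function on an open subset $V$ of some $\Sigma_k$. For each $s$, this function is $C^s$ on an open dense subset of $V$ that contains the projection of $J$.
\end{itemize}
\end{proposition}

\begin{proof}
Point (i) follows from Lemma~\ref{lem-bound}.

For (ii), choose $k$ and a neighborhood $V\subset\Sigma_k$ of the projection of $J$ such that all jets over $V$ lie in $\Omega$ and satisfy $|g_1|\le C$. Fix $X\in V$, a solution $\bar x$ with $j^k\bar x(0)=X$, and a small $\tau>0$. Apply Lemma~\ref{lem-join} to the $k$th prolongation. It shows that, at every jet over a point close enough to $X$, the value of $g$ differs from $g(j^\infty\bar x(\tau))$ by at most $C\tau$. Since $\tau$ is arbitrarily small, $g$ is constant on the jets over $X$, and the resulting function on $V$ is continuous. Now apply Lemma~\ref{lem-reg} to the prolongation at each good jet over $V$.
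\end{proof}

\subsection{Proof of Theorem~\ref{th-inst}}

\emph{Point {\rm(a)}.}
Let $O\subset\Omega$ be open and nonempty. We first find a solution $x$ with regular jets in $O$ such that $Fx$ also has regular jets. This is immediate if all jets are regular.

In the analytic accessible case, regular jets are dense, so we may assume that $O$ consists of regular jets. Take a jet in $O$, and let $z$ be given by Lemma~\ref{lem-times} for its image in $\Omega'$. The solution $F^{-1}z$ has its jet in $O$ at time $0$, hence at all nearby times. Restrict it to a short interval around one of these times at which the jet of $z$ is regular.

By Proposition~\ref{prop-good}(i), there is a time at which the jet $J$ of $x$ is good for $F$ and the jet $J'$ of $Fx$ is good for $F^{-1}$. Proposition~\ref{prop-good}(ii) now gives (a).

\smallskip
\emph{Point {\rm(b)}.}
Take $K\ge1$ so large that $\Phi$ and $\Psi$ have order at most $K$, and that $O$ contains all jets over a neighborhood of the projection of $J$ in $\Sigma_K$. Near $J'$, write $\Sigma'$ in analytic coordinates as
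\[
\dot z_{\rm I}=G(z,\dot z_{\rm II}).
\]
Then $(z,\dot z_{\rm II},\dots,z_{\rm II}^{(r)})$ are coordinates on $\Sigma'_r$. With $D$ the total time derivative along $\Sigma$, put
\[
\Phi^{[r]}=(\Phi,\,D\Phi_{\rm II},\dots,D^r\Phi_{\rm II}):\ \Sigma_{K+r}\to\Sigma'_r ,
\]
and let $\Psi^{[r]}$ be the similar prolongation of $\Psi$. Near $J$, the following hold.
\begin{enumerate}
\item $D\Phi_{\rm I}=G(\Phi,D\Phi_{\rm II})$.
\item $\Phi^{[2K]}$ is a submersion, because $\Phi^{[2K]}\circ\Psi^{[3K]}$ is the projection $\Sigma'_{4K}\to\Sigma'_{2K}$.
\item For each $i$, the exterior product of $dx_i$ with the differentials of all components of $\Phi^{[K]}$ is zero, because $x=\Psi\circ\Phi^{[K]}$.
\end{enumerate}

View $\Phi$ as a function on an open subset of $\Sigma_{3K}$. Conditions 1 and 3, together with the fact that $\Phi$ depends only on the $K$th jet, form an analytic system of partial differential equations. By Proposition~\ref{prop-good}(ii), Lemma~\ref{lem-ana} applies with $r=2K+1$. It gives an analytic solution $\tilde\Phi$ with the same jet of order $2K+1$ as $\Phi$ at a nearby point. Hence $\tilde\Phi$ satisfies condition 2 as well.

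By 1, $\DD_{\tilde\Phi}$ sends solutions to solutions. By 2 and 3, there is an analytic germ $\tilde\Psi$ with $x=\tilde\Psi\circ\tilde\Phi^{[K]}$, that is, $\DD_{\tilde\Psi}\DD_{\tilde\Phi}x=x$.

It remains to check that $\DD_{\tilde\Psi}z$ solves $\Sigma$ and that $\DD_{\tilde\Phi}\DD_{\tilde\Psi}z=z$. These are identities on $\Sigma'_{2K}$. They hold on the image of $\tilde\Phi^{[2K]}$, which is open by 2. We have obtained an analytic dynamic equivalence whose domain meets $O$. Since $O$ was arbitrary, (b) follows. \qed

\subsection{Proof of Theorem~\ref{th-causal}}

\emph{Point {\rm(a)}.}
Let $z_0,z_1$ be solutions of $\Sigma'$ with the same jet at $0$, and put $x_0=F^{-1}z_0$, $y_0=F^{-1}z_1$. For $x\in\mathcal C(x_0)$, causality gives $Fx\in\mathcal C(z_0)$. So the splice $Sx$ that follows $z_1$ up to time $0$, and $Fx$ afterwards, is a solution of $\Sigma'$. Put
\[
Px=F^{-1}Sx .
\]
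Then $P$ is a causal map from $\mathcal C(x_0)$ to $\mathcal C(y_0)$. Since $Sx=Fx$ on $[0,\infty)$ and $F^{-1}$ forgets, $Px$ and $x$ merge for every $x$. By Lemma~\ref{lem-evade}, $x_0(0)=y_0(0)$. By time invariance,
\[
F^{-1}z(t)=\psi(j^\infty z(t))
\]
for some map $\psi:\Sigma'_\infty\to M$.

Fix a state of $\Sigma'$, a solution $\bar z$ with a regular jet over this state at time $0$, and $\tau\in(0,1]$. Let $J'$ be any jet over a close enough state. Lemma~\ref{lem-join} gives a solution with initial jet $J'$ that joins $\bar z$ at time $\tau$, and it extends to $\RR$ by completeness. Its preimage is a solution of $\Sigma$ that goes from $\psi(J')$ to $F^{-1}\bar z(\tau)$ in time $\tau$. By the growth condition,
\[
d\bigl(\psi(J'),\,F^{-1}\bar z(0)\bigr)\le C\tau ,
\]
with $C$ independent of $\tau$ and $J'$. Hence $\psi$ depends only on the state and is continuous. It is onto because $F^{-1}$ is.

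Finally, $\psi$ is smooth along solutions, and regular jets project onto $M'$. By Proposition~\ref{prop-good}, $\psi$ is $C^l$ on an open dense set for each $l$.

\smallskip
\emph{Point {\rm(b)}.}
Exchanging the systems gives a continuous $\phi$ with $Fx=\phi\circ x$, and $\phi=\psi^{-1}$. A homeomorphism preserves open dense sets, so $\phi$ is a $C^l$ diffeomorphism between two such sets. Differentiating solutions shows that it is a static equivalence there. In particular $n=n'$ and $m=m'$.

\smallskip
\emph{Point {\rm(c)}, first case.}
Let $J_i\to J$ in $\Sigma_\infty$. By (B2) and a diagonal choice, these are the jets at $0$ of solutions that converge in $C^\infty$ on compact intervals. Thus each time derivative $\phi_l$ is continuous on $\Sigma_\infty$, hence locally bounded. Since there is a regular jet over each state, Lemma~\ref{lem-reg} shows that $\phi$ is smooth. So is $\psi$.

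\smallskip
\emph{Point {\rm(c)}, second case.}
Let $O$ be the open set of states near which $\phi$ is $C^1$. For $x\in O$, the differential of $\phi$ maps $\Sigma_x$ onto $\Sigma'_{\phi(x)}$. Since $m=m'$, it induces an affine bijection $\sigma(x):U\to U'$. The set $\mathcal A$ of such bijections is finite, so $\sigma$ is locally constant on $O$.

Fix $x_*\in M$. Regular jets are dense over $x_*$. So there is a solution $\bar x$ with $\bar x(0)=x_*$ such that, on some interval $[-\tau,0]$,
\begin{itemize}
\item its jets are regular of a fixed index $r$;
\item the elements of $\mathcal A$ take pairwise distinct values at $\bar u(t)$.
\end{itemize}
By Lemmas~\ref{lem-bound} and~\ref{lem-reg}, with $l=16r+9$, a solution with the first property lies in $O$ at all but finitely many times. We may thus assume that $\bar x(-\tau)\in O$.

Let $u_\alpha$ be given by Proposition~\ref{prop-steer} on $[-\tau,0]$, and let $x_\alpha$ be the corresponding solution from $\bar x(-\tau)$. For small $\alpha$, it has both properties. Except at finitely many times, the control of $\phi\circ x_\alpha$ is $\sigma(x_\alpha(t))\,u_\alpha(t)$. This control is continuous, so the second property prevents $\sigma(x_\alpha(t))$ from jumping. It therefore keeps the value $\sigma_0=\sigma(\bar x(-\tau))$.

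Consequently $\phi(x_\alpha(0))$ is the state reached by $\Sigma'$ from $\phi(\bar x(-\tau))$ with the control $\sigma_0u_\alpha$. This is a smooth function of $\alpha$, and $\alpha\mapsto x_\alpha(0)$ is a local diffeomorphism. Hence $\phi$ is smooth near $x_*$. The same argument applies to $\psi$. \qed

\subsection{Proofs of the lemmas}\label{sec-lem}

\begin{proof}[Proof of Lemma~\ref{lem-evade}]
We build the control $u$ of $x$ on successive intervals. Once $u$ is defined and smooth on $(-\infty,t]$, causality determines $y=Px$ and its control $v$ on $(-\infty,t]$, whatever smooth extension of $u$ is chosen later.

Suppose that $u$ is defined up to an integer time $k\ge0$, and that $d_k=d(x(k),y(k))>0$. This holds for $k=0$. Let $h=1/N$, with $N$ a large integer. By (B1), we can continue $u$ on $[k,k+h]$ so that its infinite jet at $k+h$ is that of $v$ at $k$. This determines $v$ up to $k+h$. We then set
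\[
u(t)=v(t-h)
\]
on $[k+h,k+2h]$, which determines $v$ up to $k+2h$. We continue in the same way up to time $k+1$. The control $u$ is smooth, since $v$ is smooth at each stage.

On $[k,k+1]$, both solutions stay in a compact set and have speed at most $C$, independently of $h$. The solutions $x(\cdot+h)$ and $y$ have the same control on $[k,k+1-h]$. By Gronwall's lemma, the backward flows over times at most $1$ are Lipschitz on bounded sets, uniformly in the control. Therefore
\begin{equation}\label{eq-evade}
d_{k+1}\ge c\,(d_k-Ch)-Ch ,
\end{equation}
with $c>0$ independent of $h$. For small $h$ we get $d_{k+1}>0$.

If a contraction bound $L$ is given, (\ref{eq-evade}) holds with $c=e^{-L(1-h)}$. We then choose $h$ so small that
\[
d_{k+1}\ge(1-2^{-k-2})\,e^{-L}d_k .
\]

The induction defines $x\in\mathcal C(x_0)$ with $d_k>0$ for all $k$. When $L$ is given, it also yields $d_k\ge\frac12e^{-Lk}d_0$. So $x$ and $Px$ do not merge.
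\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-join}]
Let $u_\alpha$ be given by Proposition~\ref{prop-steer}. By (B1), we can replace $\bar u$ on $[0,h]$ with a control that starts with the prescribed jet, joins $\bar u$ smoothly at time $h$, and stays in a compact set independent of $h$. This changes the solution by $O(h)$. If the initial state is close to $\bar x(0)$, and $h$ is then taken small enough, a small $\alpha$ brings the final state to $\bar x(\tau)$. The solution stays in $V$. Its control is $\bar u$ near $\tau$, so it equals $\bar x$ there.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-bound}]
We follow the interpolation argument of \cite{Peetre,Slovak}, with controllability in place of Whitney extension.

Suppose that infinitely many distinct exceptional times $t_i$ converge monotonically to $t_*$. Choose disjoint open intervals $I_i\ni t_i$ that shrink to $t_*$ and do not contain it, and work in a chart of $U$.

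Let $J$ be a jet close to $j^\infty\bar x(t_i)$. By (B2), we can modify $\bar u$ near $t_i$, by a function with small $C^i$ norm, so that its jet at $t_i$ becomes the control part of $J$. Solve the equation from the state of $J$ at time $t_i$. Then apply Proposition~\ref{prop-steer} on each side of $t_i$. We get a solution $x_i$ with jet $J$ at $t_i$, equal to $\bar x$ outside a compact subset of $I_i$. If $J$ is close enough to $j^\infty\bar x(t_i)$, its control $u_i$ satisfies
\[
\|u_i-\bar u\|_{C^i}\le2^{-i}.
\]
By assumption, we can choose such a $J$ with $|g_l(J)|\ge i$.

The series $\bar u+\sum(u_i-\bar u)$ converges in $C^\infty$. It is the control of a solution that equals $x_i$ on each $I_i$ and has the same jet as $\bar x$ at $t_*$. Near $t_*$, its jets lie in $\Omega$, so $g_l$ is continuous along it. But $|g_l|\ge i$ at time $t_i$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-reg}]
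Work in charts. Choose $K\ge r$ so that $g_l$ is bounded on a neighborhood of $J$ defined by conditions on $x$ and $a=(u,\dot u,\dots,u^{(K)})$. Let $\gamma(t,x,a)$ be the solution from $x$ with control $\sum_{i\le K}a_it^i/i!$. All estimates below are uniform for $(x,a)$ near its value at $J$ and for small $t>0$.

\smallskip
\emph{Step 1.} We claim that
\begin{equation}\label{eq-gram}
\Gamma:=\gamma_a\gamma_a^{\mathsf T}\ \ge\ c\,t^{4r+2}I .
\end{equation}
Let $p$ be a unit covector and $\theta=pR^{-1}B_0$. Let $\Theta$ be the Taylor polynomial of degree $r$ of $\theta$ at $0$. By (\ref{eq-B}) and regularity, its coefficient vector
\[
b=(pB_0(0),\dots,pB_r(0),0,\dots,0)
\]
satisfies $c\le|b|\le C$. By scaling, the norms in $L^2(0,t)$ obey $\|\Theta\|\ge ct^{r+1/2}$ and $\|\theta-\Theta\|\le Ct^{r+3/2}$. The variation of constants formula now gives
\[
pR(t)^{-1}\gamma_a\,b=\int_0^t\theta\cdot\Theta\ \ge\ c\,t^{2r+1}.
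\]
This proves (\ref{eq-gram}).

\smallskip
\emph{Step 2.} We integrate by parts, as in Malliavin's proof of hypoellipticity~\cite{Malliavin}. Put $W=\gamma_a^{\mathsf T}\Gamma^{-1}\gamma_x$, with columns $W_i$, so that $\gamma_x=\gamma_aW$. By (\ref{eq-gram}), the derivatives of order $j$ of $W$ in $(x,a)$ are $O(t^{-(4r+2)(j+1)})$. For smooth $g$, and $\varphi(x,a)$ with compact support in $a$,
\[
\partial_{x_i}\int g(\gamma)\,\varphi\,da=\int g(\gamma)\,\bigl(\partial_{x_i}\varphi-\operatorname{div}_a(\varphi W_i)\bigr)\,da .
\]
The formula extends to continuous $g$ by uniform approximation.

Fix a smooth probability density $\varphi(a)$ supported near the value of $a$ at $J$, and put
\[
A_t(x)=\int g(\gamma(t,x,a))\,\varphi(a)\,da .
\]
Each use of the formula adds at most one factor $W$ and one derivative. With $N=8r+4$, we obtain on a fixed ball around $x_*$
\[
\|A_t\|_{C^q}\le C_q\,t^{-Nq}\qquad\text{for all }q .
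\]

\smallskip
\emph{Step 3.} Put
\[
G_\tau=\sum_{i=1}^l(-1)^{i-1}\binom li A_{i\tau}.
\]
Up to sign, $g-G_\tau$ is the average over $a$ of the $l$th finite difference, with step $\tau$, of $t\mapsto g(\gamma(t,x,a))$. Since $g_l$ is bounded, $|g-G_\tau|\le C\tau^l$.

The differences $e_j=G_{2^{-j-1}}-G_{2^{-j}}$ therefore satisfy $\|e_j\|_{C^0}\le C2^{-jl}$ and $\|e_j\|_{C^{2s}}\le C2^{2Nsj}$. By interpolation,
\[
\|e_j\|_{C^s}\le C\,2^{j(Ns-l/2)} .
\]
Since $l>2Ns$, the series $\sum e_j$ converges in $C^s$, and $g$ is $C^s$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-times}]
This is a variant of the genericity results of~\cite{Sontag,Coron}. Consider the smooth controls on $[0,\tau]$ with the prescribed jet at $0$ and values in a small open ball of a chart of $U$. They form a Baire space. For small $\tau$, all the corresponding solutions exist and stay in one chart. For $t\in(0,\tau)$, the controls whose solution has a regular jet at $t$ form an open set. It is enough to prove that this set is dense.

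Take a control $u$, with solution $x$. There is a regular jet over $x(t)$ whose control value lies in the ball. By (B1), we can modify $u$ on $[t-h,t+h]$, within the ball, into a control $\tilde u$ whose jet at $t$ is the control part of that jet. The state at time $t$ changes by $O(h)$. So for small $h$, some minor of $(B_0,B_1,\dots)$ is nonzero at time $t$.

For the control $u+\lambda(\tilde u-u)$, this minor is an analytic function of $\lambda\in[0,1]$. It is nonzero at $\lambda=1$, hence nonzero for arbitrarily small $\lambda$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-ana}]
The argument is a real form of generic involutivity; compare~\cite{Ritt,Malgrange}. Denote the independent variables by $\xi$. Rank the derivatives $\partial^\beta h_i$ by total order, then lexicographically in $(\beta,i)$.

We use Riquier's existence theorem~\cite[Chapter~VIII]{Ritt} in the following form. Take finitely many analytic equations, each expressing a different derivative in terms of $\xi$ and of lower derivatives. Call the left-hand sides and their derivatives principal, and the other derivatives parametric. By differentiation and substitution, each principal derivative becomes a function of $\xi$ and of lower parametric derivatives. If this function does not depend on the way it is computed, there is an analytic solution with any prescribed parametric derivatives at a point, provided that all but finitely many are zero and that the data lie in the domain of the equations.

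\smallskip
\emph{Step 1.} Let $V_\infty$ be the set of points near which $h$ is $C^l$ for each $l$, the neighborhood depending on $l$. It is dense by Baire's theorem. For a nonempty open $W\subset V$, let $\Pi(W)$ be the set of derivatives that are equal, on $W\cap V_\infty$, to an analytic function of $\xi$ and of lower derivatives.

Such an identity extends by density to a neighborhood of each point of $W\cap V_\infty$, where it can be differentiated. So $\Pi(W)$ is stable under differentiation. It can only grow when $W$ shrinks. By Dickson's lemma, any given open set contains a $W$ for which $\Pi(W)$ no longer grows, and $\Pi(W)$ is generated by finitely many derivatives. Let $(E)$ be the system formed by the identities for these generators. Its principal derivatives are the elements of $\Pi(W)$.

\smallskip
\emph{Step 2.} We claim that no nonzero analytic function of $\xi$ and finitely many parametric derivatives vanishes along $h$ near a point of $W\cap V_\infty$.

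Otherwise, choose such a function $Q$, defined on a box, whose highest derivative $v$ has the lowest possible rank. There is such a $v$, since a relation in $\xi$ alone is impossible. Fix a small neighborhood on which $Q$ vanishes along $h$.

Suppose that all $\partial_v^jQ$ vanish along $h$ on this neighborhood. By analyticity in $v$, each function obtained from $Q$ by giving $v$ a constant value also vanishes along $h$. One of these functions is nonzero, which contradicts the choice of $v$.

So for some $j$, $\partial_v^jQ$ vanishes along $h$, while $\partial_v^{j+1}Q$ is nonzero at some point of $V_\infty$. The implicit function theorem expresses $v$ through $\xi$ and lower derivatives near that point. This contradicts the choice of $W$, and proves the claim.

\smallskip
\emph{Step 3.} Fix $\xi_0\in W\cap V_\infty$. Any two expressions of a principal derivative obtained from $(E)$ agree along $h$, so they are identical by Step~2. For the same reason, the given equations become identities when their principal derivatives are replaced with these expressions.

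Let $s\ge r$ bound the order of $(E)$. The above expressions are polynomial in the derivatives of order greater than $s$, so the identities hold for all values of these derivatives. Riquier's theorem gives an analytic solution of $(E)$ whose parametric derivatives at $\xi_0$ are those of $h$ up to order $s$, and zero beyond. It solves the given system and has the same $r$th jet as $h$ at $\xi_0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BCP} L.~Baratchart, M.~Chyba, and J.-B.~Pomet, \emph{A Grobman--Hartman theorem for control systems}, J. Dynam. Differential Equations, 19 (2007), pp.~75--107.

\bibitem{BP} L.~Baratchart and J.-B.~Pomet, \emph{On local linearization of control systems}, J. Dyn. Control Syst., 15 (2009), pp.~471--536.

\bibitem{Boman} J.~Boman, \emph{Differentiability of a function and of its compositions with functions of one variable}, Math. Scand., 20 (1967), pp.~249--268.

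\bibitem{CHS} J.~N. Clelland, Y.~Hu, and M.~W. Stackpole, \emph{Dynamic equivalence of control systems and infinite permutation matrices}, SIGMA, 15 (2019), paper 063.

\bibitem{Coron} J.-M.~Coron, \emph{Linearized control systems and applications to smooth stabilization}, SIAM J. Control Optim., 32 (1994), pp.~358--386.

\bibitem{FLMR} M.~Fliess, J.~L\'evine, P.~Martin, and P.~Rouchon, \emph{A Lie-B\"acklund approach to equivalence and flatness of nonlinear systems}, IEEE Trans. Automat. Control, 44 (1999), pp.~922--937.

\bibitem{KS} A.~Katok and R.~J. Spatzier, \emph{Subelliptic estimates of polynomial differential operators and applications to rigidity of abelian actions}, Math. Res. Lett., 1 (1994), pp.~193--202.

\bibitem{Littlewood} J.~E. Littlewood, \emph{A Mathematician's Miscellany}, Methuen, London, 1953.

\bibitem{Malgrange} B.~Malgrange, \emph{Syst\`emes diff\'erentiels involutifs}, Panoramas et Synth\`eses 19, Soc. Math. France, 2005.

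\bibitem{Malliavin} P.~Malliavin, \emph{Stochastic calculus of variation and hypoelliptic operators}, in Proc. Int. Symp. on Stochastic Differential Equations (Kyoto, 1976), Wiley, 1978, pp.~195--263.

\bibitem{Ollivier} F.~Ollivier, \emph{Extending flat motion planning to non-flat systems. Experiments on aircraft models using Maple}, arXiv:2202.09921, 2022.

\bibitem{Peetre} J.~Peetre, \emph{Une caract\'erisation abstraite des op\'erateurs diff\'erentiels}, Math. Scand., 7 (1959), pp.~211--218; rectification, 8 (1960), pp.~116--120.

\bibitem{Pomet} J.-B.~Pomet, \emph{A necessary condition for dynamic equivalence}, SIAM J. Control Optim., 48 (2009), pp.~925--940; arXiv:0805.0721.

\bibitem{Ritt} J.~F. Ritt, \emph{Differential Algebra}, Amer. Math. Soc. Colloq. Publ. 33, 1950.

\bibitem{Rouchon} P.~Rouchon, \emph{Necessary condition and genericity of dynamic feedback linearization}, J. Math. Systems Estim. Control, 4 (1994), pp.~1--14.

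\bibitem{SM} L.~M. Silverman and H.~E. Meadows, \emph{Controllability and observability in time-variable linear systems}, SIAM J. Control, 5 (1967), pp.~64--73.

\bibitem{Slovak} J.~Slov\'ak, \emph{Peetre theorem for nonlinear operators}, Ann. Global Anal. Geom., 6 (1988), pp.~273--283.

\bibitem{Sluis} W.~M. Sluis, \emph{A necessary condition for dynamic feedback linearization}, Systems Control Lett., 21 (1993), pp.~277--283.

\bibitem{Sontag} E.~D. Sontag, \emph{Universal nonsingular controls}, Systems Control Lett., 19 (1992), pp.~221--224.

\bibitem{Stackpole} M.~W. Stackpole, \emph{Dynamic equivalence of control systems via infinite prolongations}, arXiv:1106.5437, 2011.

\bibitem{Williams} R.~F. Williams, \emph{Classification of subshifts of finite type}, Ann. of Math., 98 (1973), pp.~120--153.

\bibitem{Zeeman} E.~C. Zeeman, \emph{Causality implies the Lorentz group}, J. Math. Phys., 5 (1964), pp.~490--493.

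\end{thebibliography}
\end{document}
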